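\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}

\title{Dispersion curves and nondegenerate zero-group-velocity points of Hermitian waveguide problems in nearly matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalues of a wavenumber-dependent quadratic eigenvalue problem form dispersion curves, whose critical points are the zero-group-velocity (ZGV) points. For $n\times n$ matrices, the known direct methods for these points solve an eigenvalue problem of order $n^2$. The Sylvester equation approach of Plestenjak, Kiefer and Gravenkamp reduces the cost of one iteration on such a problem to $O(n^3)$. We show that, for Hermitian problems with a positive definite mass matrix, the complete computation costs no more than one such iteration, up to logarithmic factors. Let the data and the inverse of the mass matrix be bounded by $1/\eps$. A randomized algorithm then approximates all $n$ squared frequencies to accuracy $\eps$ on a real interval, and finds every ZGV point in it at which the spectral gap and the second derivative of the squared frequency are at least $\eps$ in modulus. It takes $n^\theta\log^{O(1)}(n/\eps)$ bit operations, where $\theta$ is any number above the exponent of matrix multiplication. This is a worst-case bound with large logarithmic factors, and the algorithm has not been implemented.
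\end{abstract}

\section{Introduction}

After discretization of the cross-section, waves in an elastic waveguide are described by the parameter-dependent quadratic eigenvalue problem
\begin{equation}\label{eq:qep}
 W(k,\omega)u:=\big((\iu k)^2L_2+\iu kL_1+L_0+\omega^2M\big)u=0
\end{equation}
with $n\times n$ matrices. The real solutions form the \emph{dispersion curves} $\omega(k)$, and the points with $\omega'(k)=0$ are the \emph{zero-group-velocity (ZGV) points}. We consider the \emph{Hermitian case}, which is that of a nondissipative solid: $L_0$ and $L_2$ are Hermitian, $L_1$ is skew-Hermitian, and $M$ is positive definite.

Kiefer, Plestenjak, Gravenkamp and Prada \cite{KPGP} expressed the ZGV points as eigenvalues of a singular multiparameter eigenvalue problem. They also approximated them by a regular problem, using the method of fixed relative distance \cite{JKM}. Both formulations lead to pencils of order $n^2$, as do the methods of Plestenjak \cite{Ple} for bivariate pencils. Solving such a pencil takes $O(n^6)$ operations with the QZ algorithm, or about $n^{2\theta}$ with fast diagonalization \cite{BGKS}. Here and below, $\theta\le 3$ is any fixed number larger than the exponent of matrix multiplication.

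The closest earlier result is that of Plestenjak, Kiefer and Gravenkamp \cite{PKG}. They reduce one shift-and-invert step for the regular problem to a Sylvester equation, which costs $O(n^3)$. Their algorithm scans a wavenumber interval and refines each candidate by a Gauss--Newton method. It comes with no bound on the number of steps and no guarantee that all points are found. Related work includes a contour method for multiparameter problems \cite{GT}, adaptive tracking of dispersion curves \cite{XSA}, and subspace methods for the smallest eigenvalue of a parameter-dependent Hermitian matrix \cite{SK,MMG}. As far as we know, none of these methods finds all ZGV points with a worst-case cost below that of the pencil of order $n^2$.

We show that, in the Hermitian case and for data bounded by $1/\eps$, a randomized algorithm computes all curves to accuracy $\eps$ in $n^\theta\log^{O(1)}(n/\eps)$ bit operations. It also finds all ZGV points with gap and second derivative at least $\eps$ in modulus (Theorem~\ref{thm:main}). For $\theta=3$, classical matrix multiplication suffices, and the total is the cost of a single Sylvester equation up to logarithmic factors. In general, it is the known cost \cite{BGKS} of solving \eqref{eq:qep} at one wavenumber, again up to such factors. Unlike \cite{PKG}, we do not treat general non-Hermitian matrices.

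The reason for the bound is structural. After a tiny random perturbation, and up to logarithmic factors, the dispersion diagram can be cut into $r^2$ cells such that the eigenvectors in each cell lie close to a subspace of dimension $n/r$. This resembles the cuttings of line arrangements \cite{CF}, which are built from a random sample of $r$ lines. An irreducible curve has no components to sample. We use instead a curve of low degree obtained from Demailly's approximation of plurisubharmonic functions \cite{Dem,OT}. The algorithm also borrows random perturbation and fast diagonalization from \cite{BGKS}, the use of Keldysh's theorem from contour methods \cite{Beyn}, and spectrum folding from \cite{WZ}.

Section~\ref{sec:theory} states the results and reduces the computation of ZGV points to that of the curves. Section~\ref{sec:aux} collects the tools. The cells are shown to exist in Section~\ref{sec:structure} and are computed in Section~\ref{sec:alg}. Sections~\ref{sec:gen} and~\ref{sec:concl} contain generalizations and the conclusion.

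\section{Theory on ZGV points}\label{sec:theory}

The squared frequencies of \eqref{eq:qep} are the eigenvalues $\mu_1(k)\le\dots\le\mu_n(k)$ of the Hermitian matrix
\begin{equation}\label{eq:Hk}
 M^{-1/2}(k^2L_2-\iu kL_1-L_0)M^{-1/2}.
\end{equation}
Let $\gap_j(k)=\min_{i\ne j}|\mu_i(k)-\mu_j(k)|$. We call $(k,\mu_j(k))$ a \emph{critical point} if $\gap_j(k)>0$ and $\mu_j'(k)=0$. The critical points with $\mu_j(k)>0$ correspond exactly to the ZGV points with $\omega>0$ in the sense of \cite{PKG}, where crossings are also excluded. Norms are spectral norms, and we assume that the input can be read to any requested number of bits.

\begin{theorem}\label{thm:main}
Let \eqref{eq:qep} be Hermitian and let $0<\eps\le 1/10$. Suppose that $\|L_i\|$, $\|M\|$, $\|M^{-1}\|$, $|k_a|$ and $|k_b|$ are at most $1/\eps$. There is a randomized algorithm that uses $n^\theta\log^{O(1)}(n/\eps)$ bit operations and, with probability at least $1-\eps$, returns the following.
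\begin{enumerate}
\item[(a)] For each $j$, a piecewise polynomial within $\eps$ of $\mu_j$ on $[k_a,k_b]$.
\item[(b)] A list of approximations, accurate to $\eps$ in both coordinates, of pairwise different critical points. These include every critical point with $k\in[k_a,k_b]$, $\gap_j(k)\ge\eps$ and $|\mu_j''(k)|\ge\eps$.
\item[(c)] For each $j$, a finite union of intervals on which $\gap_j\ge\eps/2$ and $|\mu_j'|\le\eps$. It contains every zero of $\mu_j'$ in $[k_a,k_b]$ with $\gap_j\ge\eps$, whatever its order.
\end{enumerate}
\end{theorem}

\begin{example}
Let $n=2s$ and $L_2=M=I_n$. Take
\[
 L_1=\begin{bmatrix}0&4I_s\\-4I_s&0\end{bmatrix},\qquad
 L_0=-\begin{bmatrix}B+tJ&0\\0&B-tJ\end{bmatrix},
\]
where $B=\diag(1,\dots,s)/s$ and all entries of $J$ equal one. For $t=0$ the curves are $k^2\pm4k+i/s$, $i=1,\dots,s$. They have $s^2$ crossings in $|k|<1/8$, each with slopes of opposite signs. For small $t\neq0$, each crossing opens into a maximum and a minimum, giving $n^2/2$ ZGV points. One $O(n^3)$ step for each of them would already cost $O(n^5)$.
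\end{example}

We derive Theorem~\ref{thm:main} from a statement about the curves alone. An instance of the problem $\mathsf P(n,b)$ is a matrix polynomial $H(x)=\sum_{i=0}^bx^iH_i$ with Hermitian $n\times n$ coefficients such that
\[
 n\le2^b,\qquad \sum_i\|H_i\|\le1 .
\]
We write $\mu_1(x)\le\dots\le\mu_n(x)$ for its eigenvalues. The task is to compute a \emph{table}, which consists of the following data for each $j$:
\begin{itemize}
\item a partition of $[0,1]$ into dyadic intervals of length at least $2^{-2b}$, called \emph{pieces};
\item on each piece, a polynomial within $2^{-b}$ of $\mu_j$, of degree at most $2b$ and with $O(b)$-bit coefficients in the variable that rescales the piece to $[0,1]$.
\end{itemize}
Throughout, $b$ exceeds a sufficiently large constant, and constants may depend on $\theta$.

\begin{theorem}\label{thm:table}
The problem $\mathsf P(n,b)$ can be solved in $n^\theta b^{O(1)}$ bit operations, with failure probability at most $2^{-b}$.
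\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:table}]
Form \eqref{eq:Hk} to accuracy $\eps^{O(1)}$ using Section~\ref{sub:quoted}. Rescale it and apply Theorem~\ref{thm:table} with $b=O(\log(n/\eps))$. This gives all $\mu_j$ on $[k_a-1,k_b+1]$ to accuracy $\eps^{400}$, which proves (a).

The derivative of \eqref{eq:Hk} has norm at most $\eps^{-4}$ for complex $|k|\le2/\eps$. Suppose that $\gap_j(k)\ge\eps/2$. By the Bauer--Fike theorem, $\mu_j$ continues as a simple eigenvalue to the disc of radius $\eps^6$ about $k$, and moves by at most $\eps^2$ there. By Cauchy's estimates, its first three derivatives are bounded by $\eps^{-18}$ on the disc of half that radius. Central differences of the table, with a dyadic step in $[\eps^{100}/2,\eps^{100}]$, therefore give piecewise polynomials $d_1,d_2$ that are within $\eps^{80}$ of $\mu_j',\mu_j''$ at every such $k$. The table also gives $\gap_j$ with error at most $2\eps^{400}$.

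Let $S_j\subset[k_a,k_b]$ be the set where the computed gap is at least $3\eps/4$ and $|d_1|\le\eps^{40}$. Let $S_j'$ be its subset where $|d_2|\ge3\eps/4$. Both sets are found by univariate root isolation, at cost $b^{O(1)}$ per piece. We round their endpoints outward by at most $\eps^{100}$. Then $\gap_j\ge\eps/2$ and $|\mu_j'|\le2\eps^{40}$ on $S_j$, and $S_j$ has the properties in (c).

The set $S_j'$ contains all points required in (b). For $k\in S_j'$ we have $|\mu_j''(k)|\ge2\eps/3$, so $|\mu_j''|\ge\eps/2$ within distance $\eps^{21}$ of $k$. Hence $\mu_j'$ has exactly one zero $k_*$ in this neighborhood, and $|k-k_*|\le\eps^{38}$. The zero $k_*$ is the same for all $k$ in one interval of $S_j'$. Two points of $S_j'$ give the same zero if and only if they are within $2\eps^{38}$ of each other. We choose one point in each interval, remove duplicates by sorting, and evaluate the table. This gives (b).
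\end{proof}

\section{Auxiliary results}\label{sec:aux}

We omit identity matrices in expressions such as $H(x)-y$. The orthogonal projector onto the complement of a subspace $\mathcal U$ is $P_{\mathcal U}^\perp$. A dyadic interval $I$ has midpoint $x_I$, and
\[
 \DD_I=\{x\in\CC:|x-x_I|<4|I|\}.
\]
A point lies in at most eight of the discs $\DD_I$ of a given radius. We fix
\[
 \gamma=2^{-30b},\qquad \delta=\gamma^{50}.
\]

On $[0,1]$ we have $\|H\|\le1$ and $\|H'\|\le b$, so each $\mu_j$ is $b$-Lipschitz. Rescaling a subinterval of $[0,1]$ to $[0,1]$ preserves the bound $\sum\|H_i\|\le1$.

It suffices to find approximations with error $2^{-b-1}$ on dyadic intervals, with degrees and bit lengths $b^{O(1)}$. Indeed, split each interval into $b^{O(1)}$ equal parts. By Markov's inequality we may then truncate the Taylor series on each part at degree $2b$ and round it. Parts shorter than $2^{-2b}$ are replaced by a constant on the enclosing dyadic interval of length $2^{-2b}$. This \emph{normalization} produces a table and multiplies the number of pieces by $b^{O(1)}$.

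\subsection{Separating the curves}

\begin{lemma}\label{lem:gap}
Let $H$ be an instance of $\mathsf P(n,b)$. Let $E$ be a random complex Hermitian matrix with density proportional to $\exp(-\|E\|_F^2/(2\varsigma^2))$, where $\varsigma=2^{-3b}$. With probability at least $1-2^{-12b}$, we have $\|E\|\le2^{-b-3}$ and the eigenvalues of $H(x)+E$ are more than $2\gamma$ apart for every $x\in[0,1]$.
\end{lemma}

The proof is in the appendix. We apply the lemma to $(1-2^{-b-2})H$, add $E$, and round to $O(b)$ bits. The result is again an instance, and its eigenvalues differ from the original ones by less than $\frac78\,2^{-b-1}$. From now on we assume that
\begin{equation}\label{eq:gap}
 \mu_{j+1}(x)-\mu_j(x)>\gamma\qquad(1\le j<n,\ 0\le x\le1).
\end{equation}
The unit eigenvectors $u_j(x)$ can then be chosen $(b/\gamma)$-Lipschitz. The counting function
\[
 N(x,y)=\#\{i:\mu_i(x)<y\}
\]
changes by at most one when $y$ changes by at most $\gamma$.

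\subsection{A rational sign function}

We use the standard sinc quadrature for the sign function; see \cite{Ste}. Put $t_l=e^{lh}$ and
\[
 \sigma(y)=\frac{2h}{\pi}\sum_{|l|\le l_0}\frac{t_l\,y}{y^2+t_l^2}
 =\sum_{\zeta\in Z}\frac{w_\zeta}{y-\zeta},\qquad Z=\{\pm\iu t_l\},\quad w_\zeta=\frac{h|\zeta|}{\pi}.
\]
For real $y\ne0$ this equals $\sign(y)\frac h\pi\sum_{|l|\le l_0}\operatorname{sech}(lh-\ln|y|)$. By Poisson summation, the corresponding sum over all integers $l$ equals $\sign(y)(1+O(e^{-\pi^2/h}))$. Its terms decay geometrically, so we can choose $1/h=O(b)$ and $l_0h=O(b)$ such that
\begin{equation}\label{eq:sigma}
 0\le\sigma(y)\sign y\le1+\delta\quad(y\in\mathbb R),\qquad
 |\sigma(y)-\sign y|\le\delta\quad(\gamma\le|y|\le1/\gamma).
\end{equation}
We have $|Z|=O(b^2)$, and all $|\zeta|$ and $w_\zeta$ lie between $2^{-O(b)}$ and $2^{O(b)}$. For Hermitian $A$ and any $E$ with $\|E\|\le\frac12\min|\zeta|$, the resolvent identity gives
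\begin{equation}\label{eq:lip}
 \|\sigma(A+E)-\sigma(A)\|\le2^{O(b)}\|E\|.
\end{equation}

\subsection{Quoted results}\label{sub:quoted}

\emph{Ohsawa--Takegoshi extension from a point} (\cite{OT}; see the proof of \cite[Prop.~3.1]{Dem}). Let $\Omega\subset\CC^2$ be a bounded pseudoconvex domain. There is a constant $C$, depending only on $\Omega$, with the following property. For every plurisubharmonic $\varphi$ on $\Omega$ and every $z\in\Omega$ with $\varphi(z)>-\infty$, some holomorphic $g_z$ satisfies $g_z(z)=e^{\varphi(z)}$ and $\int_\Omega|g_z|^2e^{-2\varphi}\le C$.

\emph{Keldysh's theorem} \cite[Thm.~1.6.5]{MM}. Let $T$ be a holomorphic square matrix function on a disc, and let $\det T$ have at most $m$ zeros there, counted with multiplicity. The columns of all principal parts of $T^{-1}$ lie in the span $\mathcal U$ of canonical systems of Jordan chains at these zeros. Thus $\dim\mathcal U\le m$, and $P_{\mathcal U}^\perp T^{-1}$ is holomorphic.

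\emph{Fast diagonalization} \cite[Thm.~1.6]{BGKS}. Given an $n\times n$ matrix $A$ with $\|A\|\le1$ and $0<\rho<1$, one can compute a matrix $S$ and a diagonal $\Lambda$ with
\[
 \|A-S\Lambda S^{-1}\|\le\rho,\qquad \|S\|\|S^{-1}\|\le32n^{2.5}/\rho .
\]
This takes $n^\theta\log^{O(1)}(n/\rho)$ bit operations and succeeds with probability at least $1-1/n-12/n^2$.

Products, inverses and QR factorizations have the same cost \cite{DDH}. We can therefore check the result and repeat until the failure probability is below $2^{-20b}$. Matrices of bounded size are treated directly. If $A$ is Hermitian and $S=QR$, then $Q^*AQ$ is Hermitian and nearly triangular, hence nearly diagonal. So we also obtain an approximate unitary diagonalization.

All matrices that we compute with, and all inverses that we form, have norm at most $2^{O(b)}$. Working with $b^{O(1)}$ bits makes rounding errors smaller than any fixed power of $\gamma$, and we absorb them into the stated bounds.

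\subsection{Small problems}

\begin{lemma}\label{lem:small}
Under \eqref{eq:gap}, the problem $\mathsf P(n,b)$ can be solved in $(nb)^{O(1)}$ bit operations.
\end{lemma}

\begin{proof}
The discriminant in $y$ of $\det(y-H(x))$ is a nonzero polynomial of degree at most $n^2b$. Compute it exactly and approximate its roots. Bisect $[0,1]$ until $\DD_I$ contains no root or $|I|=2^{-2b}$. This gives $O(n^2b^2)$ intervals. On the shortest ones, constants suffice. On the others, each $\mu_j$ is holomorphic and bounded by $5^b$ in $\DD_I$, so Chebyshev interpolation of degree $O(b)$ suffices. Finally, normalize.
\end{proof}

\section{Exploiting the structure}\label{sec:structure}

Fix an integer $m$ with $10\le m\le n$, and let $r=\lceil n/m\rceil$. A \emph{level} is a multiple $j$ of $m$. It is \emph{inner} if $0<j<n$.

By \eqref{eq:lip}, there is a power of two $\ell_0=2^{-O(b)}$ such that $b\ell_0\le\gamma$ and
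\[
 \|\sigma(H(x)-y)-\sigma(H(x')-y)\|\le\delta
 \qquad(x,x'\in[0,1],\ |x-x'|\le\ell_0,\ y\in\mathbb R).
\]
Let $\mathcal I$ be the set of dyadic subintervals of $[0,1]$ of length at least $\ell_0$. A point lies in $O(b)$ of the discs $\DD_I$, $I\in\mathcal I$.

This section proves existence statements only. The algorithm never computes the objects constructed here.

\subsection{A curve of low degree through all levels}

\begin{lemma}\label{lem:net}
There is a real polynomial $Q(x,y)$ of total degree $d_Q=O(rb^4)$, whose leading coefficient in $y$ is a nonzero constant, such that:
\begin{enumerate}
\item[(i)] for complex $|x|\le5$, all roots of $Q(x,\cdot)$ satisfy $|y|<32$;
\item[(ii)] the roots of $Q(0,\cdot)$ are simple, and none is an eigenvalue of $H(0)$;
\item[(iii)] for every $I\in\mathcal I$ and every inner level $j$, the polynomial $Q(x_I,\cdot)$ has a real root $y$ with $j-m\le N(x_I,y)\le j$.
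\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha=C_0b^2/m$, where $C_0$ is a large constant, and assume $C_0b^2\le2^b$. The constants in the bounds $O(b)$ and $2^{\pm O(b)}$ below do not depend on $C_0$. On the bidisc $\Omega$ of radius $200$ about the origin, consider the plurisubharmonic function
\[
 \varphi(x,y)=\alpha\log|\det(y-H(x))|.
\]
Let $\mathcal J$ be the set of dyadic subintervals $J$ of $[-1,1]$ with $\gamma\le|J|\le1$, and let $y_J$ be the midpoint of $J$. Define
\[
 \mathcal T=\{(x_I,\,y_J+2\iu|J|):I\in\mathcal I,\ J\in\mathcal J\},\qquad
 \mathcal R=\{0\le x\le1,\ |y|\le4,\ \operatorname{Im}y\ge\gamma\}.
\]
Then $\mathcal T\subset\mathcal R$ and $|\mathcal T|=2^{O(b)}$.

\emph{Step 1: a polynomial of size $e^\varphi$.}
Take the Ohsawa--Takegoshi functions $g_z$ and put $g=\sum_{z\in\mathcal T}a_zg_z$, with independent $a_z$ uniform in the unit disc. Conditioning on the other coefficients shows that $|g(z)|<e^{\varphi(z)}/|\mathcal T|$ has probability at most $|\mathcal T|^{-2}$. Hence we can fix $g$ with
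\[
 |g|\ge e^\varphi/|\mathcal T|\ \text{ on }\mathcal T,\qquad \int_\Omega|g|^2e^{-2\varphi}\le2^{O(b)}.
\]
On $\mathcal R$ we have $\|(y-H(x))^{-1}\|\le1/\gamma$. Since $\alpha n\le2^{2b}$, the function $\varphi$ varies by at most one on a bidisc of radius $2^{-O(b)}$ about each point of $\mathcal R$. The mean value inequality gives $|g|\le2^{O(b)}e^\varphi$ on $\mathcal R$.

Next, $\varphi\le O(\alpha nb)$ on $\Omega$, so $|g|\le2^{O(\alpha nb)}$ on the bidisc of radius $100$. On $\mathcal R$ we have $e^\varphi\ge\gamma^{\alpha n}$. Truncating the Taylor series of $g$ at total degree $R_0=O(\alpha nb)=O(rb^3)$ changes it by at most $\gamma^{\alpha n}/(10|\mathcal T|)$ on the bidisc of radius $50$. We now write $g$ for this truncation.

Choose $R>R_0$ to be a sufficiently large multiple of $\lceil\alpha nb\rceil$. For $t\in\{\gamma,2\gamma,4\gamma,\dots,1\}$ put
\[
 g_t(x,y)=g(x,y)+\big((y-2\iu t)/16\big)^R+e_t ,
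\]
where the $e_t$ are sufficiently small real numbers. The middle term has modulus at most $(3/8)^R$ on $\mathcal R$. Therefore
\begin{equation}\label{eq:gt}
 |g_t|\le2^{O(b)}e^\varphi\ \text{ on }\mathcal R,\qquad |g_t|\ge2^{-O(b)}e^\varphi\ \text{ on }\mathcal T.
\end{equation}

\emph{Step 2: the polynomial $Q$.}
Let $\bar g$ be $g$ with conjugated coefficients, and define
\[
 q_t(x,y)=\tfrac12\big(g(x,y+2\iu t)+\bar g(x,y-2\iu t)\big)+(y/16)^R+e_t,\qquad Q=\prod_tq_t .
\]
For real $x,y$ we have $q_t(x,y)=\operatorname{Re}g_t(x,y+2\iu t)$. There are $O(b)$ factors, so $d_Q=O(rb^4)$. For $|x|\le5$ and $|y|=32$, the term $(y/16)^R$ dominates the others, and Rouch\'e's theorem gives (i). We obtain (ii) by choosing the $e_t$ one after another, each outside a finite set.

\emph{Step 3: real roots.}
Fix $x=x_I$ and an inner level $j$. Round the endpoints of $[\mu_{j-m+1},\mu_j]$ outward to multiples of $\gamma$. By \eqref{eq:gap}, every $y$ in the resulting interval satisfies $j-m\le N(x,y)\le j$. The interval is a union of $O(b)$ members of $\mathcal J$. One of them, $J$, contains at least $m/O(b)$ eigenvalues. Let $t=|J|$, and suppose that $q_t(x,\cdot)$ has no root in $J$. Then $\arg g_t(x,\cdot)$ changes by at most $\pi$ along the segment $J+2\iu t$.

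In the upper half-plane let $\psi(y)=\alpha\sum_i\log(y-\mu_i)$, so that $\operatorname{Re}\psi=\varphi$. Put $y_0=y_J+2\iu t$. Let $\Gamma$ be $g_te^{-\psi}$ multiplied by a unimodular constant such that $\Gamma(y_0)>0$. By \eqref{eq:gt}, the function
\[
 s\mapsto\tfrac12\big(\Gamma(y_0+s)+\overline{\Gamma(y_0+\bar s)}\big)
\]
is holomorphic and bounded by $2^{O(b)}$ for $|s|\le t$, and it is at least $2^{-O(b)}$ at $s=0$. By Jensen's formula it has $O(b)$ zeros in $|s|\le t/2$. Thus $\operatorname{Re}\Gamma$ has $O(b)$ zeros on $J+2\iu t$. Between consecutive zeros, $\arg\Gamma$ changes by at most $\pi$. It follows that $\operatorname{Im}\psi$ changes by $O(b)$ along the segment.

On the other hand, each $\arg(y-\mu_i)$ decreases along the segment. For $\mu_i\in J$ it decreases by at least $\arctan\frac12$. So $\operatorname{Im}\psi$ decreases by at least $\alpha m/O(b)=C_0b/O(1)$. This is a contradiction for large $C_0$, which proves (iii).
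\end{proof}

\subsection{Regular pairs}

Let $D\ge b$ be a sufficiently large multiple of $b$. For $I\in\mathcal I$ and an inner level $j$, we call $(I,j)$ \emph{regular} if there is a function $\eta:I\to[-32,32]$ with the following properties.
\begin{enumerate}
\item[(R1)] We have $|N(x,\eta(x))-j|\le2m$ on $I$, and $\eta$ is within $\gamma/2$ of a real polynomial of degree at most $D$.
\item[(R2)] There are a subspace $\mathcal U$ with $\dim\mathcal U\le m|Z|$ and a matrix polynomial $A$ of degree at most $D$ such that
\[
 \|P_{\mathcal U}^\perp\,\sigma(H(x)-\eta(x))-A(x)\|\le\delta\qquad(x\in I).
\]
\end{enumerate}
For $j\le0$ we take $\eta=-2$, and for $j\ge n$ we take $\eta=2$. These pairs count as regular. They satisfy (R2) with $\mathcal U=\{0\}$ and constant $A$.

\begin{proposition}\label{prop:regular}
Every pair with $|I|=\ell_0$ is regular. The total number of pairs that are not regular is $O(r^2b^9)$.
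\end{proposition}

\begin{proof}
If $|I|=\ell_0$, take the constant $\eta=\mu_{j+1}(x_I)$, $\mathcal U=\{0\}$ and $A=\sigma(H(x_I)-\eta)$.

For each pair with $j$ inner, choose a root of $Q(x_I,\cdot)$ as in Lemma~\ref{lem:net}(iii). For fixed $I$, a root is chosen for at most two levels. We discard pairs in three steps and show that the remaining ones are regular.

\emph{Step 1: branch points.}
Call a root of $Q(x_I,\cdot)$ \emph{continuable} if it is simple and its branch $\eta(x)$ extends holomorphically to $\DD_I$. Let $\Delta(x)$ be the discriminant of $Q$ in $y$. It is nonzero by (ii) and has degree $O(d_Q^2)$.

At a point $a$, the corank of the Sylvester matrix of $Q$ and $\partial_yQ$ is the degree of their greatest common divisor. This corank is at most $\ord_a\Delta$. Hence $Q(a,\cdot)$ has at most $2\ord_a\Delta$ multiple roots, counted with multiplicity.

If a simple root is not continuable, its Taylor series has a singular point $a\in\DD_I$ on its circle of convergence. Along the segment from $x_I$ to $a$, the branch tends to a root of $Q(a,\cdot)$. By the implicit function theorem, this root is multiple. Different simple roots give different analytic functions on the segment, so at most $2\ord_a\Delta$ of them are assigned to $a$. We assign the multiple roots of $Q(x_I,\cdot)$ to $a=x_I$.

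Thus the number of roots that are not continuable is at most twice the number of zeros of $\Delta$ in $\DD_I$. We discard the pairs with such a root. There are $O(bd_Q^2)=O(r^2b^9)$ of them. For the other pairs, $\eta$ is real on $I$ and bounded by $32$ on $\DD_I$. Its Taylor polynomial of degree $D$ is within $\gamma/2$ of it on $I$.

\emph{Step 2: leaving the level.}
Suppose that $N(x,\eta(x))>j+2m$ somewhere on $I$. Then $\eta$ meets each $\mu_i$ with $j<i\le j+2m$ over $I$. If instead $N(x,\eta(x))<j-2m$ somewhere, it meets each $\mu_i$ with $j-2m\le i\le j-m$. In both cases we obtain at least $m$ solutions $(x,i)$ of
\[
 Q(x,\mu_i(x))=0,\qquad x\in I,\quad|i-j|\le2m .
\]
Each solution arises from $O(b)$ pairs $(I,j)$. The polynomial $\det Q(x,H(x))$ is nonzero by (ii) and has degree at most $nbd_Q$. Its order at $x$ is at least the dimension of the kernel of $Q(x,H(x))$, which is the number of solutions with this $x$. So there are at most $nbd_Q$ solutions, and $O(nb^2d_Q/m)=O(r^2b^6)$ pairs violate (R1). We discard them.

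\emph{Step 3: poles.}
Let $E$ have independent entries, uniform in a complex disc of radius $\rho=2^{-O(b)}$ about zero. We take $\rho$ so small that the right side of \eqref{eq:lip} is at most $\delta/2$. For any fixed matrix $X$,
\[
 \mathbb E\,\|(X+E)^{-1}\|\le2n^{3/2}/\rho .
\]
Indeed, the norm of a row of the inverse is the reciprocal of the distance from one column to the span of the others. Given the other columns, a unit normal to their span has a coordinate of modulus at least $n^{-1/2}$. It remains to use that $\mathbb E|a+w|^{-1}\le2/\rho$ for $w$ uniform in the disc and any $a\in\CC$.

There are $2^{O(b)}$ triples $(I,\eta,\zeta)$ with $I\in\mathcal I$, $\eta$ a continuable branch over $I$, and $\zeta\in Z$. For each of them put
\[
 T_\zeta(x)=H(x)+E-\eta(x)-\zeta .
\]
By Markov's inequality we can fix $E$ such that, for all triples, the mean of $\|T_\zeta^{-1}\|$ over the circle $|x-x_I|=3|I|$ is at most $2^{O(b)}$. We can also require $\det Q(0,H(0)+E-\zeta)\ne0$ for all $\zeta$, since this holds almost surely.

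Over $\DD_I$ we have $Q(x,y)=Q_I(x,y)\prod_\eta(y-\eta(x))$. The product runs over the continuable branches, and $Q_I$ is a polynomial in $y$ with holomorphic coefficients. Substitute $H(x)+E-\zeta$ for $y$. We see that $\prod_\eta\det T_\zeta$ divides the nonzero polynomial $\det Q(x,H(x)+E-\zeta)$ in $\DD_I$. This polynomial has degree at most $nbd_Q$. Hence only $O(|Z|nb^2d_Q/m)=O(r^2b^8)$ pairs have some $\det T_\zeta$ with more than $m$ zeros in $\DD_I$. We discard them.

For a remaining pair, Keldysh's theorem gives a subspace $\mathcal U$ of dimension at most $m|Z|$ such that
\[
 P_{\mathcal U}^\perp\,\sigma(H+E-\eta)=\sum_{\zeta}w_\zeta P_{\mathcal U}^\perp T_\zeta^{-1}
\]
is holomorphic in $\DD_I$. Its mean norm on the circle is at most $2^{O(b)}$. By Cauchy's formula, it is within $\delta/2$ of its Taylor polynomial of degree $D$ on $I$. Removing $E$ costs another $\delta/2$, which proves (R2).
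\end{proof}

\subsection{Low-dimensional eigenvector spaces}

Put $m_1=2m|Z|+39m(D+1)=O(mb^2)$.

\begin{lemma}\label{lem:width}
Let $j\in\{m,2m,\dots,rm\}$, and let both pairs $(I,j\pm16m)$ be regular. There is a subspace $\mathcal W$ with $\dim\mathcal W\le m_1$ such that
\[
 \|P_{\mathcal W}^\perp u_i(x)\|\le(2D+4)\delta\qquad(x\in I,\ |i-j|\le13m).
\]
\end{lemma}

\begin{proof}
Let $\eta_\pm,\mathcal U_\pm,A_\pm$ belong to the two pairs, and put
\[
 \Phi=\tfrac12\big(\sigma(H-\eta_-)-\sigma(H-\eta_+)\big).
\]
By (R1), \eqref{eq:gap} and \eqref{eq:sigma}, the eigenvalue of $\Phi$ on $u_i$ is within $\delta$ of $1$ if $|i-j|\le13m$. It is within $\delta$ of $0$ if $|i-j|>19m$.

Let $x_0,\dots,x_D$ be the Chebyshev nodes of $I$. Let $\mathcal W$ be spanned by $\mathcal U_-$, $\mathcal U_+$ and all $u_i(x_l)$ with $|i-j|\le19m$. Then $\|P_{\mathcal W}^\perp\Phi\|\le\delta$ at the nodes. By (R2), $P_{\mathcal W}^\perp\Phi$ is within $\delta$ of the polynomial $\frac12P_{\mathcal W}^\perp(A_--A_+)$ on $I$. This polynomial has norm at most $2\delta$ at the nodes. The Lebesgue constant is at most $D+1$, so $\|P_{\mathcal W}^\perp\Phi\|\le(2D+3)\delta$ on $I$. Finally, $\|u_i-\Phi u_i\|\le\delta$ for $|i-j|\le13m$.
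\end{proof}

\section{Algorithm}\label{sec:alg}

We now compute the cells and their subspaces. When working on an interval $I\in\mathcal I$, we rescale it to $[0,1]$. A real polynomial $p$ is \emph{admissible} if it has degree at most $D$ and its Chebyshev coefficients on this interval have modulus at most $100$. Then $|p|$ and $|p'|$ are at most $b^{O(1)}$, and the monomial coefficients of $p$ are at most $2^{O(b)}$.

\subsection{Separators}

\begin{lemma}\label{lem:pf}
For an admissible $p$, one can compute in $n^\theta b^{O(1)}$ bit operations matrices $X,Y$ and a diagonal matrix $\Lambda$ of order $O(nb^3)$ such that
\[
 \|\sigma(H(x)-p(x))-X(x-\Lambda)^{-1}Y\|\le\delta/4\qquad(0\le x\le1).
\]
All three matrices have norm at most $2^{O(b)}$. The entries of $\Lambda$ are at distance at least $2^{-O(b)}$ from $[0,1]$.
\end{lemma}

\begin{proof}
For $\zeta\in Z$ let $T(x)=H(x)-p(x)-\zeta+\rho x^{D+1}$, with real $\rho=2^{-O(b)}$. By \eqref{eq:lip}, we can choose $\rho$ so that the added term changes $\sigma(H-p)$ by at most $\delta/8$. On $[0,1]$ we have $\|T(x)^{-1}\|\le1/|\zeta|$.

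Let $C$ be the block companion matrix of the monic polynomial $T/\rho$. Then $\rho T(x)^{-1}$ is a corner block of $(x-C)^{-1}$. Block elimination expresses every block of $(x-C)^{-1}$ through $T(x)^{-1}$ and polynomials with coefficients of norm at most $2^{O(b)}$. Hence $\|(x-C)^{-1}\|\le2^{O(b)}$ on $[0,1]$.

Diagonalize $C$ with a sufficiently small backward error $2^{-O(b)}$. By the resolvent identity, this changes $w_\zeta T^{-1}$ by at most $\delta/(8|Z|)$ on $[0,1]$. The perturbed resolvent still has norm at most $2^{O(b)}$, which bounds the distance of the computed eigenvalues from $[0,1]$. Summing over $\zeta$ gives the result.
\end{proof}

A \emph{separator} for an inner level $j$ on $I$ is an admissible $p$ with $|N(x,p(x))-j|\le5m$ on $I$. For $j\le0$ and $j\ge n$, the separators are the constants $-2$ and $2$, respectively.

\begin{lemma}\label{lem:sep}
In $n^\theta b^{O(1)}$ bit operations one can either find a separator for $j$ on $I$ or correctly conclude that $(I,j)$ is not regular.
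\end{lemma}

\begin{proof}
Let $j$ be inner. Let $\mathcal K$ be the set of admissible $p$ with $|N(x,p(x))-j|\le3m$ on $I$. It is convex, because $N(x,\cdot)$ is monotone. If $(I,j)$ is regular, then by (R1) the set $\mathcal K$ contains a cube of side $\gamma/(D+1)$ in the Chebyshev coefficients.

We construct an oracle that either accepts $p$ as a separator or separates $p$ from $\mathcal K$ by a hyperplane. A polynomial that is not admissible is separated by a coefficient bound. Otherwise we apply Lemma~\ref{lem:pf} and put
\[
 \tau(x)=\tfrac12\big(n-\operatorname{Re}\tr X(x-\Lambda)^{-1}Y\big).
\]
At most two eigenvalues are closer than $\gamma$ to $p(x)$. So \eqref{eq:sigma} gives $|\tau(x)-N(x,p(x))|\le2$.

The trace is a sum of $O(nb^3)$ simple fractions, whose residues are the diagonal entries of $YX$. Bisect $[0,1]$ until no disc $\DD_J$ contains a pole. This gives $O(nb^4)$ intervals $J$. On each of them, a Taylor polynomial $\tilde\tau$ of degree $O(b)$ is within $1$ of $\tau$. All these polynomials are computed in $n^2b^{O(1)}$ bit operations.

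We either verify that $|\tilde\tau-j|\le4m+1$ everywhere, or find a rational $x$ with $|\tilde\tau(x)-j|\ge4m$. In the first case $p$ is a separator, since $m\ge10$. In the second case $N(x,p(x))-j$ has modulus greater than $3m$ and a known sign. Then $\tilde p(x)-p(x)$ has the opposite sign for every $\tilde p\in\mathcal K$, which gives the hyperplane.

Run the central-cut ellipsoid method \cite[Thm.~3.2.1]{GLS} in dimension $D+1$ with this oracle. After $b^{O(1)}$ steps on $b^{O(1)}$-bit numbers, it either reaches an accepted polynomial or encloses $\mathcal K$ in an ellipsoid of smaller volume than the cube. In the latter case $(I,j)$ is not regular.
\end{proof}

\subsection{The subspace of a cell}

Fix $j\in\{m,2m,\dots,rm\}$, and call the indices $j-m<i\le\min(j,n)$ the \emph{target indices}. Let $p_\pm$ be separators for the levels $j\pm7m$ on $I$. By \eqref{eq:gap}, the following holds on $I$:
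\begin{align}
 &p_-+10\gamma\le\mu_i\le p_+-10\gamma\quad\text{for every target index }i,\label{eq:inside}\\
 &p_--\gamma\le\mu_i\le p_++\gamma\quad\text{implies}\quad|i-j|\le13m.\label{eq:outside}
\end{align}
Define
\[
 F(x)=\tfrac12\big(\sigma(H(x)-p_-(x))-\sigma(H(x)-p_+(x))\big),\qquad G=\int_0^1F(x)\,dx .
\]
The partial fractions of Lemma~\ref{lem:pf} integrate to logarithms. In $n^\theta b^{O(1)}$ bit operations we can therefore compute a unitary diagonalization of a Hermitian matrix $\tilde G$ with $\|\tilde G-G\|\le\delta$. Let the columns of $V$ be its orthonormal eigenvectors for the eigenvalues greater than $4\delta$, and let $\mathcal V$ be their span.

\begin{lemma}\label{lem:V}
If $p_-(x)+2\gamma\le\mu_i(x)\le p_+(x)-2\gamma$, then $\|P_{\mathcal V}^\perp u_i(x)\|\le\gamma^{14}$. If both pairs $(I,j\pm16m)$ are regular, then $\dim\mathcal V\le m_1$.
\end{lemma}

\begin{proof}
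By \eqref{eq:sigma}, the eigenvalue of $F$ on $u_i$ lies in $[-\delta,1+\delta]$. It is at least $1-\delta$ if $\mu_i\in[p_-+\gamma,p_+-\gamma]$. It is at most $\delta$ if $\mu_i\notin[p_--\gamma,p_++\gamma]$.

Let $v\perp\mathcal V$ be a unit vector. The function $v^*Fv+\delta$ is nonnegative, and its integral is at most $6\delta$. Take a subinterval of $[0,1]$ of length $\gamma^{16}$ containing $x$. On it, $\mu_i$ stays in $[p_-+\gamma,p_+-\gamma]$, so $v^*Fv+\delta\ge|v^*u_i|^2$. Hence $|v^*u_i|^2\le6\gamma^{34}$ at some point of this subinterval. The Lipschitz bound for $u_i$ gives
\[
 |v^*u_i(x)|\le3\gamma^{17}+b\gamma^{15}\le\gamma^{14}.
\]

For the second claim, take $\mathcal W$ from Lemma~\ref{lem:width} and a unit vector $v\perp\mathcal W$. By \eqref{eq:outside},
\[
 v^*Fv\le\delta+2n(2D+4)^2\delta^2\le2\delta .
\]
So $v^*\tilde Gv\le3\delta$, and therefore $\mathcal V\cap\mathcal W^\perp=\{0\}$.
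\end{proof}

\subsection{Two folded problems}

The matrix $V^*HV$ may have spurious eigenvalues between $p_-$ and $p_+$. Folding the spectrum avoids them but loses a sign, which we recover by folding about two nearby centers. Put
\[
 p_c=\tfrac12(p_++p_-),\qquad \varrho=\tfrac12(p_+-p_-),\qquad \kappa=\gamma/4,
\]
and
\begin{equation}\label{eq:fold}
 B_0=V^*(H-p_c)^2V,\qquad B_1=V^*(H-p_c-\kappa)^2V .
\end{equation}
These are Hermitian matrix polynomials of degree at most $2D$, with coefficients of norm at most $2^{O(b)}$. After scaling, they are instances of $\mathsf P(\dim\mathcal V,cb)$ for a constant $c$. For large $c$, their tables give approximations $a_l$ and $a_l'$ of the $l$-th smallest eigenvalues of $B_0$ and $B_1$ with error at most $\gamma^{13}$.

For all $l,l'$ with $|l-l'|\le1$, put $y=(a_l-a'_{l'}+\kappa^2)/(2\kappa)$. We \emph{keep} the value $p_c+y$ at those $x$ where
\begin{equation}\label{eq:keep}
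 \max(a_l,a'_{l'})\le(\varrho-4\gamma)^2\qquad\text{and}\qquad|y^2-a_l|\le\gamma^{10}.
\end{equation}

\begin{lemma}\label{lem:fold}
At every $x\in I$, each target eigenvalue is within $2\gamma^5$ of a kept value, and each kept value is within $2\gamma^5$ of an eigenvalue of $H(x)$.
\end{lemma}

\begin{proof}
Let $s_i=\mu_i-p_c$. Let $\nu_l$ and $\nu_l'$ be the numbers $s_i^2$ and $(s_i-\kappa)^2$, each in increasing order. By \eqref{eq:inside}, $\varrho\ge10\gamma$. The Courant--Fischer theorem gives $a_l\ge\nu_l-\gamma^{13}$.

Suppose that $\nu_l\le(\varrho-3\gamma)^2$. By Lemma~\ref{lem:V}, each unit vector in the span of the eigenvectors for $\nu_1,\dots,\nu_l$ is within $\sqrt n\,\gamma^{14}$ of $\mathcal V$. We use the projection of this span onto $\mathcal V$ as a trial space. It follows that $l\le\dim\mathcal V$ and that the $l$-th eigenvalue of $B_0$ is at most $\nu_l+\sqrt n\,b^{O(1)}\gamma^{14}$. Thus
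\begin{equation}\label{eq:ritz}
 \nu_l\le(\varrho-3\gamma)^2\quad\Longrightarrow\quad|a_l-\nu_l|\le\gamma^{12}.
\end{equation}
Since $\kappa\le\gamma$, the same statements hold for $a_l'$ and $\nu_l'$.

Let $i$ be a target index, with $s_i^2=\nu_l$ and $(s_i-\kappa)^2=\nu'_{l'}$. Both $\sqrt{\nu_l}$ and $\sqrt{\nu_{l'}}$ are within $\kappa$ of $\sqrt{\nu'_{l'}}$, so they differ by at most $\gamma/2$. Among any three of the numbers $s_1,\dots,s_n$, two have the same sign. Hence $\sqrt{\nu_{q+2}}-\sqrt{\nu_q}>\gamma$ for all $q$, and so $|l-l'|\le1$. By \eqref{eq:inside} and \eqref{eq:ritz}, we have $|y-s_i|\le4\gamma^{11}$, and \eqref{eq:keep} holds.

Conversely, assume \eqref{eq:keep}. Then $\nu_l$ and $\nu'_{l'}$ are at most $(\varrho-3\gamma)^2$, so \eqref{eq:ritz} applies to both. The definition of $y$ gives $(y-\kappa)^2-a'_{l'}=y^2-a_l$. Therefore there are $s,s'\in\{s_1,\dots,s_n\}$ with
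\[
 |y^2-s^2|\le2\gamma^{10},\qquad|(y-\kappa)^2-(s'-\kappa)^2|\le2\gamma^{10}.
\]
If $y$ were not within $2\gamma^5$ of $s$ or of $s'$, it would be within $2\gamma^5$ of both $-s$ and $2\kappa-s'$. Then $|s'-s-\gamma/2|\le4\gamma^5$, which contradicts \eqref{eq:gap}.
\end{proof}

\subsection{The recursion}

\noindent\rule{\linewidth}{0.5pt}\\
\textbf{Algorithm 1: One step of the recursion}\\
\textbf{Input:} an instance $H$ of $\mathsf P(n,b)$, an integer $m$ with $10\le m\le n$\\
\textbf{Output:} a table for $H$\\[-1ex]
\rule{\linewidth}{0.3pt}\\
\begin{tabular}{rl}
1:& perturb $H$ as in Lemma~\ref{lem:gap}\\
2:& put the pairs $([0,1],j)$, $j=m,2m,\dots,rm$, on a stack\\
3:& while the stack is not empty, remove a pair $(I,j)$ from it\\
4:& \quad search for separators $p_\pm$ for the levels $j\pm7m$ on $I$; if both are found, compute $V$\\
5:& \quad if a search failed or $\dim\mathcal V>m_1$, put both halves of $I$ on the stack, paired with $j$\\
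6:& \quad otherwise compute tables for \eqref{eq:fold} recursively and keep the values given by \eqref{eq:keep}\\
7:& link the kept values into $n$ curves and normalize
\end{tabular}\\
\rule{\linewidth}{0.5pt}

\begin{proposition}\label{prop:step}
There is a constant $c$ such that, except with probability $2^{-11b}$, Algorithm~1 has the following properties.
\begin{enumerate}
\item[(i)] It creates at most $(n/m)^2b^c$ instances of problems $\mathsf P(n',cb)$ with $n'\le\min(n,mb^c)$. This takes at most $(n/m)^2n^\theta b^c$ bit operations.
\item[(ii)] Given tables for these instances with $S$ pieces in total, it produces a table for $H$ with at most $Sb^c$ pieces. This takes at most $Sb^c$ further bit operations.
\end{enumerate}
\end{proposition}

\begin{proof}
We assume that the perturbation and all $n^2b^{O(1)}$ diagonalizations succeed. By Lemmas~\ref{lem:sep} and~\ref{lem:V}, the pair $(I,j)$ is split only if one of the four pairs $(I,j\pm7m)$, $(I,j\pm16m)$ is not regular. By Proposition~\ref{prop:regular}, all intervals stay in $\mathcal I$, and $O(r^2b^9)$ pairs are processed. Each costs $n^\theta b^{O(1)}$, which proves (i).

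For (ii), consider a piece of the common refinement of $a_l$ and $a'_{l'}$. There are $O(S)$ such pieces in total. On each of them, \eqref{eq:keep} defines $b^{O(1)}$ intervals, found by root isolation. Enlarge these intervals within the piece to endpoints with $b^{O(1)}$ bits, and split them into dyadic intervals. We obtain $Sb^{O(1)}$ \emph{arcs}, that is, polynomials on closed dyadic intervals. By Lemma~\ref{lem:fold}, each arc stays within $\gamma^4$ of the spectrum. By \eqref{eq:gap} and continuity, it follows a single $\mu_i$. Every point $(x,\mu_i(x))$ is covered by an arc following $\mu_i$, since each index is a target index for some $j$.

It remains to identify $i$ for each arc that we use. Two arcs over a common point follow the same curve exactly when their values there differ by less than $\gamma/2$. For each dyadic interval that occurs, sort its arcs by value and remove duplicates. Sorting the values at $x=0$ identifies $\mu_1(0),\dots,\mu_n(0)$.

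Suppose that $\mu_i$ has been traced up to $x<1$. Some arc following $\mu_i$ lies over a dyadic interval $[a,a']$ with $a\le x<a'$. There are $b^{O(1)}$ possible intervals, and a binary search in their lists finds such an arc. We follow it from $x$ to $a'$ and repeat. Each arc is used at most once. The total error with respect to the unperturbed eigenvalues is below $2^{-b-1}$, so normalization completes the table.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
Put $\beta=(\theta-2)/4>0$. Let $h=O(\log b)$ be the least positive integer with $(1+\beta)^{h-1}>b$, and let $\hat b=c^hb=b^{O(1)}$. Define
\[
 K=(4\hat b^{4c})^{1/\beta},\qquad P_0=1,\qquad P_{l+1}=KP_l^{1+\beta}.
\]
Then $K=b^{O(1)}$, $P_h>2^b\ge n$, and $P_l\ge K^l$. The last inequality gives
\begin{equation}\label{eq:absorb}
 (4\hat b^{4c})^l\le P_l^\beta .
\end{equation}

Instances of size at most $10\hat b^c$ are perturbed and solved by Lemma~\ref{lem:small}. To any other instance at depth $l$ we apply Algorithm~1 with
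\[
 m=\max\big(10,\lfloor n/(P_{l+1}\hat b^c)\rfloor\big).
\]
If its size is less than $m$, we pass it unchanged to the next depth instead. By induction, instances at depth $l$ have size at most $\max(10\hat b^c,n/P_l)$. Hence the depth is at most $h$, and the parameter $b$ never grows beyond $\hat b$.

At depth $l$, the ratio of the size to $m$ is at most $2\hat b^cP_{l+1}/P_l$. By Proposition~\ref{prop:step}(i), there are at most $(4\hat b^{3c})^lP_l^2$ instances at depth $l$. By \eqref{eq:absorb}, reducing all of them costs at most
\[
 (4\hat b^{3c})^{l+1}P_{l+1}^2\,(n/P_l)^\theta\le b^{O(1)}n^\theta P_l^{2+3\beta-\theta}\le b^{O(1)}n^\theta .
\]

An instance solved directly costs $b^{O(1)}$ and has $b^{O(1)}$ pieces. Each step back up the recursion multiplies the number of pieces by at most $\hat b^c$. Instances at depth $l+1$ exist only if $P_l\le n$. So those solved directly at this depth contribute, at every stage of the assembly, at most
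\[
 b^{O(1)}(4\hat b^{4c})^{l+1}P_{l+1}^2\le b^{O(1)}P_l^{2+3\beta}\le b^{O(1)}n^\theta
\]
pieces and bit operations. Summing over the $O(\log b)$ depths and stages gives the stated cost. We stop the algorithm if it exceeds this bound.

There are at most $n^3b^{O(1)}\le2^{4b}$ instances, and each fails with probability at most $2^{-11b}$. The total failure probability is therefore below $2^{-b}$.
\end{proof}

\section{Possible generalizations}\label{sec:gen}

Theorem~\ref{thm:table} allows any degree up to $b$. It thus also gives the curves in the Hermitian case of the higher-degree problem proposed in \cite[Sec.~8]{PKG}, provided that the degree is logarithmic in $n/\eps$.

The non-Hermitian example in \cite{PKG} is a fluid-filled pipe in a pressure--displacement formulation. Such formulations can be symmetrized in a classical way; see \cite{MO}. Suppose that the equations have the form
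\[
 B(k)^*B(k)u-Cp=\mu M_su,\qquad K_f(k)p=\mu(C^*u+M_fp).
\]
Here $M_s$ and $M_f$ are positive definite, $K_f$ is Hermitian and quadratic in $k$, and $B$ is a given matrix with $O(n)$ rows that is linear in $k$. Put $z=Bu$ and eliminate $u$ by $\mu u=M_s^{-1}(B^*z-Cp)$. The nonzero eigenvalues $\mu$ are then those of
\[
 \left(\begin{bmatrix}B\\-C^*\end{bmatrix}M_s^{-1}\begin{bmatrix}B^*&-C\end{bmatrix}
 +\begin{bmatrix}0&0\\0&K_f\end{bmatrix}\right)\begin{bmatrix}z\\p\end{bmatrix}
 =\mu\begin{bmatrix}z\\M_fp\end{bmatrix}.
\]
This is a Hermitian problem of the form \eqref{eq:qep}. Theorem~\ref{thm:main} applies to it, with norms and gaps taken for this problem.

General non-Hermitian matrices and complex ZGV points are not covered. Lemma~\ref{lem:net} uses that all eigenvalues are real, and Lemma~\ref{lem:sep} uses that they are ordered.

\section{Conclusion}\label{sec:concl}

For Hermitian waveguide problems with data bounded by $1/\eps$, a randomized algorithm computes all dispersion curves to accuracy $\eps$, together with all ZGV points whose gap and second derivative are at least $\eps$ in modulus. Its cost is $n^\theta\log^{O(1)}(n/\eps)$ bit operations. For such problems, this replaces the $O(n^3)$ bound per iteration in \cite{PKG} by a bound for the whole computation, and it adds a guarantee of completeness. The logarithmic factors and constants in the proof are very large, and we do not claim that Algorithm~1 is faster in practice. A practical method based on the cells of Section~\ref{sec:structure}, and one that exploits sparsity, remain to be developed.

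\appendix
\section{Separation of the eigencurves}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
In a Frobenius-orthonormal basis of the Hermitian matrices, $E$ has $n^2$ independent Gaussian coordinates of variance $\varsigma^2$. Except with probability $2^{-13b}$, all of them have modulus at most $2^{b-3}\varsigma$. In that case $\|E\|\le2^{-b-3}$.

Fix $x$ and put $A=H(x)$. By Weyl's integration formula, the ordered eigenvalues $\lambda_1<\dots<\lambda_n$ of $A+E$ have density proportional to
\[
 \prod_{i<l}(\lambda_l-\lambda_i)^2\int_{U(n)}\exp\!\Big(-\frac{\|U\diag(\lambda)U^*-A\|_F^2}{2\varsigma^2}\Big)\,dU .
\]
Consider the event that $\max_i|\lambda_i|\le2$ and $\lambda_{j+1}-\lambda_j\le t$. Translate this set by adding $s=\varsigma^2/(4n)$ to $\lambda_{j+1},\dots,\lambda_n$. The squared norm in the exponent grows by at most $6sn+s^2n\le7sn$, so the integral is multiplied by at least $e^{-7/8}>1/3$. The product is multiplied by at least $(s/t)^2$. The translated set has probability at most one, so the event has probability at most $3(t/s)^2$.

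Take $t=4\gamma$, and sum over $j$ and over a grid in $[0,1]$ of spacing $\gamma/b$. Since $s\ge2^{-7b-2}$, the sum is $O(b\,2^{15b}\gamma)\le2^{-13b}$. The gaps are $2b$-Lipschitz in $x$. If they exceed $4\gamma$ on the grid, they therefore exceed $2\gamma$ on all of $[0,1]$.
\end{proof}

\end{document}
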